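# On the approximability of distributionally robust joint chance constrained knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a distributionally robust multi-dimensional binary knapsack problem, all capacities must be respected jointly, with a prescribed probability, under every weight distribution that has given means and a given covariance bound for each knapsack. When the number of knapsacks is unbounded, the deterministic problem with $n$ items is NP-hard to approximate within $n^{1-\delta}$. We show that nondegenerate uncertainty removes this barrier. Suppose that the risk level is fixed, the means and covariance entries are nonnegative, and all coefficients of variation are bounded below by a positive constant. Then, for any number of knapsacks, (i) every factor larger than $(3+\sqrt5)/2$ is attainable in polynomial time, (ii) every smaller factor is NP-hard to attain, and (iii) there is a polynomial-time approximation scheme if each covariance matrix is diagonal with variances proportional to the means. In contrast, with individual chance constraints the instances in (iii) remain NP-hard to approximate within $n^{1-\delta}$.

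## 1 Introduction

### 1.1 Problem Setting

We study the following binary distributionally robust chance constrained program, with $n$ items and $I$ knapsacks:

$$
v^*=\max\Big\{c^\top x:\ x\in\{0,1\}^n,\ \ \inf_{\mathbb P\in\mathcal P}\mathbb P\big[\boldsymbol\xi_i^\top x\le 1,\ \forall i\in[I]\big]\ge 1-\epsilon\Big\}. \tag{1}
$$

Here $c\ge0$ contains the profits, $\epsilon\in(0,1)$ is the risk level, and $\boldsymbol\xi_i\in\mathbb R^n$ contains the random weights in knapsack $i$, whose capacity is scaled to one. The ambiguity set is

$$
\mathcal P=\Big\{\mathbb P:\ \mathbb E_{\mathbb P}[\boldsymbol\xi_i]=\mu_i,\ \ \mathbb E_{\mathbb P}\big[(\boldsymbol\xi_i-\mu_i)(\boldsymbol\xi_i-\mu_i)^\top\big]\preceq\Sigma_i,\ \forall i\in[I]\Big\}, \tag{2}
$$

with $\mu_i\ge0$ and $\Sigma_i\succeq0$. All data are rational, and both $n$ and $I$ are part of the input. We write $Z_{\rm D}$ for the set defined by the joint chance constraint in (1). We write $Z_O$ for the larger set in which each knapsack has its own distributionally robust chance constraint with risk level $\epsilon$.

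Problem (1) is Example 4 of Xie and Ahmed [14] and the subject of their numerical study. They reformulate it as a mixed integer second order cone program. Their reformulation requires $\Sigma_i\succ0$, and its big-M coefficients depend on the smallest eigenvalue of these matrices. This requirement excludes the deterministic problem $\Sigma_i=0$, which is the obvious source of inapproximability. We therefore ask whether nondegeneracy changes the complexity of (1): *if the weights are bounded away from being deterministic, how well can (1) be approximated for arbitrarily many knapsacks?*

Our main results use two assumptions.

- **(A1)** There is a constant $\kappa>0$ such that $(\Sigma_i)_{jj}\ge\kappa^2\mu_{ij}^2$ for all $i,j$.
- **(A2)** All entries of every $\Sigma_i$ are nonnegative.

Thus $\kappa$ is a lower bound on the coefficients of variation. Assumption (A2) holds for diagonal matrices and for factor models with nonnegative loadings. One of our results uses only the following weaker condition.

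- **(A3)** There is a constant $\gamma\in(0,1]$ such that $x^\top\Sigma_ix\ge\gamma\sum_j\big((\Sigma_i)_{jj}+\mu_{ij}^2\big)x_j$ for all $i$ and all $x\in\{0,1\}^n$.

Assumptions (A1) and (A2) imply (A3) with $\gamma=\kappa^2/(1+\kappa^2)$. If all $\Sigma_i\succ0$, then (A3) holds with $\gamma$ equal to their smallest eigenvalue divided by $\max_{i,j}((\Sigma_i)_{jj}+\mu_{ij}^2)$.

### 1.2 Contributions

A *$C$-approximation* is a feasible solution with value at least $v^*/C$. No violation of the capacities or of the risk level is allowed. Let $C^*=(3+\sqrt5)/2\approx2.618$, the square of the golden ratio. We prove the following.

1. For fixed $\epsilon$ and $\kappa$, the approximation threshold of (1) under (A1) and (A2) is exactly $C^*$. Every factor $C>C^*$ is attained by a deterministic polynomial-time algorithm (Theorem 2). Every factor $C<C^*$ is NP-hard to attain, even for positive definite diagonal $\Sigma_i$ (Theorem 4). The threshold does not depend on $\epsilon$ or $\kappa$.

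2. For fixed $\epsilon$ and $\kappa$, if (A1) holds and each $\Sigma_i$ is a multiple of $\operatorname{Diag}(\mu_i)$, then (1) has a polynomial-time approximation scheme, or PTAS (Theorem 3).

3. For correlations of arbitrary sign, if (A3) holds and each item is feasible on its own, then randomized rounding of one convex program gives a factor $O(1/(\gamma(1-\epsilon)))$ (Theorem 1).

4. Both nondegeneracy and the joint form of the constraint are needed. The problem is NP-hard to approximate within $n^{1-\delta}$ if (A1) is replaced by $\Sigma_i\succ0$. The same is true if $Z_{\rm D}$ is replaced by $Z_O$ in the setting of item 2 (Proposition 1).

The mechanism is that a joint constraint over (2) bounds the *sum* of the variances of all knapsack loads. Under (A1) and (A2), this sum also controls the errors made by randomized rounding. A union bound over the knapsacks therefore loses nothing that depends on $I$.

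Theorems 2 and 3 are complexity results. Their running times are polynomials of large degree, which depends on $\epsilon$, $\kappa$ and $C$.

### 1.3 Connection to existing works

Cheng, Delage and Lisser [4] developed semidefinite relaxations and rounding heuristics for distributionally robust knapsack problems. In the experiments of [14], their heuristic had optimality gaps of up to 52.5%. Xie, Ahmed and Jiang [16] showed that an optimized Bonferroni bound is exact when each constraint has its own ambiguity set, and that optimizing it is NP-hard. Lemma 1 below is a special case of their exactness result. Valid inequalities for individual constraints appear in [17]. These works do not give approximation ratios for (1). For chance constrained covering problems, constant ratios are impossible in general [15].

The deterministic problem has a PTAS when $I$ is fixed [6], and it contains the independent set problem when $I$ is unbounded [3]. Goyal and Ravi [7] gave a PTAS for a single knapsack with independent normal weights. Their constraint has the same form as that of (1) with $I=1$ and diagonal $\Sigma_1$.

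The closest algorithmic work is by Klimm, Pfetsch, Raber and Skutella [10]. They study one nonnegative convex quadratic constraint, which is (1) under (A2) with $I=1$ and $\mu_1=0$. They obtain the factor $(1+\sqrt5)/2$, prove APX-hardness, and give constant factors for a fixed number of such constraints. We borrow their idea of bounding both a quadratic form and its diagonal before scaling and rounding. Partial enumeration is due to Sahni [13] and randomized rounding to Raghavan and Thompson [11]. Our reduction follows the general pattern of Feige [5], which is also used in [2]. To our knowledge, neither a ratio independent of $I$ nor a tight threshold was previously known for (1).

Section 2 collects standard tools. Section 3 presents the algorithms, Section 4 proves the lower bounds, and Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$, and let $e_j$ be the $j$th unit vector. Put $\bar\epsilon=\epsilon/(1-\epsilon)$ and $h(u)=u/(1+u)$. The function $h$ is increasing, concave and subadditive on $\mathbb R_+$. For $x\in\mathbb R^n_+$ define

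$$
m_i(x)=\mu_i^\top x,\qquad V_i(x)=x^\top\Sigma_ix,\qquad d_i(x)=\sum_j(\Sigma_i)_{jj}x_j,\qquad u_i(x)=\frac{V_i(x)}{(1-m_i(x))^2},
$$

where $u_i(x)$ is used only if $m_i(x)<1$. Finally, let $t^*=1/C^*$. This is the root in $(0,1)$ of $t=(1-t)^2$, or equivalently of $t+\sqrt t=1$.

### 2.2 Some standard results

The first lemma gives an explicit feasibility test. We include its short proof.

**Lemma 1** (cf. [16]). *Suppose (A3) holds for some $\gamma>0$. A vector $x\in\{0,1\}^n$ belongs to $Z_{\rm D}$ if and only if*

$$
m_i(x)<1\quad\forall i\in[I],\qquad\qquad \sum_{i\in[I]}h(u_i(x))\le\epsilon. \tag{3}
$$

*In that case $\sum_iu_i(x)\le\bar\epsilon$.*

*Proof.* Sufficiency follows from Cantelli's inequality and the union bound.

For necessity, take disjoint events $E_i$ with probabilities $p_i\in[0,1)$. Set

$$
\boldsymbol\xi_i=\mu_i+\frac{\mathbb I(E_i)-p_i}{\sqrt{p_i(1-p_i)}}\,\frac{\Sigma_ix}{\sqrt{V_i(x)}},
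$$

with $\boldsymbol\xi_i=\mu_i$ if $p_iV_i(x)=0$. This distribution lies in $\mathcal P$ by the Cauchy–Schwarz inequality. On $E_i$, the load of knapsack $i$ is $m_i(x)+\sqrt{V_i(x)(1-p_i)/p_i}$.

If $m_i(x)\ge1$ for some $i$, then $V_i(x)>0$ by (A3), and choosing $p_i>\epsilon$ shows that $x\notin Z_{\rm D}$. Otherwise, the load on $E_i$ exceeds one whenever $0<p_i<h(u_i(x))$. If the sum in (3) exceeds $\epsilon$, we take $p_i=\rho\, h(u_i(x))$ with $\rho\in(0,1)$ such that $\epsilon<\sum_ip_i\le1$. Again $x\notin Z_{\rm D}$.

The last claim follows from $h(\sum_iu_i(x))\le\sum_ih(u_i(x))\le\epsilon=h(\bar\epsilon)$. □

We derandomize by limited independence.

**Lemma 2** (cf. [9]). *Given a rational $z\in[0,1]^n$, one can list in polynomial time all outcomes of a random vector $X\in\{0,1\}^n$ with 4-wise independent entries and $z_j-1/n\le\mathbb EX_j\le z_j$. For $a\in[0,\eta]^n$ and $\nu=\sum_ja_j^2\,\mathbb EX_j$, this vector satisfies*

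$$
\operatorname{Var}(a^\top X)\le\nu,\qquad \mathbb E\big(a^\top X-\mathbb E\,a^\top X\big)^4\le3\nu^2+\eta^2\nu .
$$

*Proof.* Take a prime $P\in[n,2n]$ and a uniformly random polynomial $f$ of degree at most three modulo $P$, with values in $\{0,\dots,P-1\}$. Set $X_j=1$ if and only if $f(j)<\lfloor Pz_j\rfloor$. The moment bounds follow by expanding the powers. □

Our lower bound starts from Label Cover. An instance consists of a bipartite graph with sides $\mathcal A$ and $\mathcal B$, in which all vertices of $\mathcal B$ have the same degree $D$, and a map $\pi_{ab}:[R]\to[R]$ for each edge $ab$. A labeling $\sigma:\mathcal A\cup\mathcal B\to[R]$ satisfies the edge $ab$ if $\pi_{ab}(\sigma(a))=\sigma(b)$.

**Lemma 3** ([1, 12]; see [5] for regularity). *For every $s>0$ there is an $R$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a fraction $s$ of the edges.*

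## 3 Approximation algorithms

We begin with a short argument showing why the number of knapsacks does not matter. We then refine it to obtain the optimal constant.

### 3.1 Arbitrary correlations

**Theorem 1.** *Suppose (A3) holds with a given $\gamma$, and $e_j\in Z_{\rm D}$ for all $j$. There is a randomized polynomial-time algorithm that returns a feasible solution of (1) whose value, with probability at least $1/2$, is at least $2^{-12}\gamma(1-\epsilon)v^*$.*

*Proof.* By Lemma 1 and (A3), every feasible solution of (1) lies in the convex set

$$
\Big\{y\in[0,1]^n:\ m_i(y)\le1\ \forall i,\quad \sum_iV_i(y)\le\bar\epsilon,\quad \sum_{i,j}\big((\Sigma_i)_{jj}+\mu_{ij}^2\big)y_j\le\bar\epsilon/\gamma\Big\}.
$$

Compute a point $y$ of this set with $c^\top y\ge v^*/2$. Put $t=\gamma(1-\epsilon)/64$, and draw $X\in\{0,1\}^n$ with independent entries and mean $ty$. Then

$$
\mathbb E\sum_iV_i(X)\le t^2\bar\epsilon+\frac{t\bar\epsilon}{\gamma}\le\frac{\epsilon}{32},\qquad
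\sum_i\operatorname{Var}(m_i(X))\le\frac{t\bar\epsilon}{\gamma}\le\frac1{64},\qquad \mathbb E\,m_i(X)\le\frac14 .
$$

By Markov's inequality, $\sum_iV_i(X)>\epsilon/4$ has probability at most $1/8$. By Chebyshev's inequality and the union bound, $\max_im_i(X)>1/2$ has probability at most $1/4$. If neither event occurs, then $X$ satisfies (3).

Let $\bar c=\max_jc_j$. If $\bar c\ge t\,c^\top y/32$, the best single item has the required value. Otherwise, since $\operatorname{Var}(c^\top X)\le\bar c\,t\,c^\top y$, the event $c^\top X<t\,c^\top y/2$ has probability at most $1/8$. It thus suffices to return the better of the best single item and $X$, discarding $X$ if it is infeasible. □

### 3.2 Nonnegative correlations

**Theorem 2.** *Fix $\epsilon\in(0,1)$, $\kappa>0$ and $C>C^*$. Under (A1) and (A2), a $C$-approximation of (1) can be computed in deterministic polynomial time.*

*Proof.* By (A2) and Lemma 1, subsets of feasible item sets are feasible, so we delete items of zero profit. An item with $(\Sigma_i)_{jj}=0$ for all $i$ affects no $V_i$, and by (A1) it affects no $m_i$. We pack all such items and remove them from the instance.

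Choose a rational $t\in(1/C,t^*)$. Since $t<(1-t)^2$, there is a rational $\delta\in(0,1/10)$ with

$$
t-\delta\ge\frac1C,\qquad \frac{(1+\delta)^4\,t}{(1-t-\delta)^2}\le1-3\delta. \tag{4}
$$

Define the constants

$$
\eta=\frac{\delta^5}{4}\min\Big\{1,\frac{\kappa^2}{\bar\epsilon}\Big\},\qquad K=\lceil\delta^{-3}\rceil,\qquad L=K+\frac{\bar\epsilon}{\kappa^2\eta^2}.
$$

The algorithm generates polynomially many candidates, tests each by (3), and returns the best feasible one. All sets of at most $L$ items are candidates. We may therefore fix an optimal solution $x^*$ whose support $J$ has more than $L$ items. The rest of the proof has six parts.

**(i) Enumeration.** Let $G$ consist of the $K$ most profitable items of $J$, together with every $j\in J$ such that $\mu_{ij}>\eta(1-m_i(x^*))$ for some $i$. By (A1), (A2) and Lemma 1,

$$
\sum_i\sum_{j\in J}\frac{\kappa^2\mu_{ij}^2}{(1-m_i(x^*))^2}\le\sum_iu_i(x^*)\le\bar\epsilon .
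$$

Hence $|G|\le L$. Let $g$ be the incidence vector of $G$, and let $y^*=x^*-g\ne0$. Let $\theta$ be the $K$th largest profit in $J$, and put

$$
q=\theta\lfloor c^\top y^*/\theta\rfloor,\qquad k_i=\lfloor u_i(x^*)/\delta\rfloor .
$$

We have $q/\theta\in\{0,\dots,n\}$ and $\sum_ik_i\le\bar\epsilon/\delta$. There are thus polynomially many possible tuples $(G,\theta,q,k)$. The algorithm tries all of them, skipping those for which $G$ or the program (8) below is infeasible. We analyze the correct tuple.

Let $s_i=1-m_i(g)\ge1-m_i(x^*)>0$. The set

$$
F=\{j\notin G:\ c_j\le\theta,\ \ \mu_{ij}\le\eta s_i\ \ \forall i\}
$$

contains $J\setminus G$. Let $\lambda_i=h'(\delta k_i)$, which the algorithm knows, and let $\lambda_i^*=h'(u_i(x^*))$. Since $h'(u)=(1+u)^{-2}$,

$$
\lambda_i^*\le\lambda_i\le(1+\delta)^2\lambda_i^*. \tag{5}
$$

**(ii) The residual problem.** For $y\in[0,1]^F$, extended by zeros, write

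$$
\widehat m_i(y)=\frac{m_i(y)}{s_i},\quad \widehat V_i(y)=\frac{V_i(y)}{s_i^2},\quad \widehat d_i(y)=\frac{d_i(y)}{s_i^2},\quad
\ell_i(y)=2u_i(g)\widehat m_i(y)+\frac{2g^\top\Sigma_iy}{s_i^2}.
$$

The function $\ell_i$ is linear with nonnegative coefficients. If $\widehat m_i(y)<1$, define

$$
\Delta_i(y):=u_i(g+y)-u_i(g)=\frac{u_i(g)+2g^\top\Sigma_iy/s_i^2+\widehat V_i(y)}{(1-\widehat m_i(y))^2}-u_i(g).
$$

For $m\in[0,1)$ we have $2m\le(1-m)^{-2}-1\le2m(1-m)^{-2}$. Therefore

$$
\ell_i(y)+\frac{\widehat V_i(y)}{(1-\widehat m_i(y))^2}\ \le\ \Delta_i(y)\ \le\ \frac{\ell_i(y)+\widehat V_i(y)}{(1-\widehat m_i(y))^2}. \tag{6}
$$

**(iii) A convex relaxation.** The function

$$
\Phi_i(y)=\ell_i(y)+\max\Big\{\widehat d_i(y),\ \frac{\widehat V_i(y)}{1+\delta-\widehat m_i(y)}\Big\} \tag{7}
$$

is convex on $\{\widehat m_i\le1\}$, because the second term in the maximum is a positive semidefinite quadratic form divided by a positive affine function. Consider

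$$
\min\Big\{\sum_i\lambda_i\Phi_i(y):\ y\in[0,1]^F,\ \ \widehat m_i(y)\le1\ \forall i,\ \ \sum_i\widehat d_i(y)\le\bar\epsilon,\ \ q\le c^\top y\le q+\theta\Big\}. \tag{8}
$$

Since $y^*$ is binary, (A2) gives $\widehat d_i(y^*)\le\widehat V_i(y^*)\le u_i(x^*)$. It follows that $y^*$ is feasible in (8). Together with (6), it also follows that $\Phi_i(y^*)\le\Delta_i(y^*)$. The optimal value of (8) is thus at most

$$
B:=\sum_i\lambda_i\Delta_i(y^*).
$$

We have $\lambda_i\ge h'(\bar\epsilon)=(1-\epsilon)^2$, $\Delta_i(y^*)\ge d_i(y^*)$ and $y^*\neq0$. Hence

$$
B\ge B_0:=(1-\epsilon)^2\min_j\sum_i(\Sigma_i)_{jj}>0.
$$

The feasible set of (8) is a rational polytope, on which the objective has a Lipschitz constant of polynomial encoding length. The ellipsoid method [8], run with additive error $\delta B_0$, therefore finds in polynomial time a feasible rational $y$ with

$$
\sum_i\lambda_i\Phi_i(y)\le(1+\delta)B. \tag{9}
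$$

Apply Lemma 2 to $z=ty$, and let $p=\mathbb EX\le ty$. Every outcome of $g+X$ is added to the candidates. We show that one of them is feasible and has value at least $v^*/C$.

**(iv) Mean loads.** Let $\nu_i=\sum_j(\mu_{ij}/s_i)^2p_j$. The definition of $F$ gives $\nu_i\le\eta\,\widehat m_i(p)\le\eta$. Assumption (A1) and the constraints of (8) give $\sum_i\nu_i\le\bar\epsilon/\kappa^2$. Let

$$
\mathcal E=\{\widehat m_i(X)\le t\,\widehat m_i(y)+\delta\ \ \forall i\}.
$$

By the fourth moment bound in Lemma 2,

$$
\Pr[\mathcal E\text{ fails}]\le\sum_i\frac{3\nu_i^2+\eta^2\nu_i}{\delta^4}\le\frac{4\eta\,\bar\epsilon}{\delta^4\kappa^2}\le\delta. \tag{10}
$$

**(v) Feasibility.** Put $r_i=1-\widehat m_i(y)\in[0,1]$. On $\mathcal E$,

$$
1-\widehat m_i(X)\ge1-t-\delta+tr_i\ge(1-t-\delta)(1+tr_i)>0 .
$$

Thus on $\mathcal E$ all $m_i(g+X)<1$. Moreover, (6) and $1+tr_i\ge1$ give $\sum_i\lambda_i\Delta_i(X)\le Y$ on $\mathcal E$, where

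$$
Y:=\sum_i\lambda_i\,\frac{\ell_i(X)+\widehat V_i(X)}{(1-t-\delta)^2(1+tr_i)}\ \ge0 .
$$

Pairwise independence, (A2) and (7) yield

$$
\begin{aligned}
\mathbb E\big[\ell_i(X)+\widehat V_i(X)\big]&\le t\,\ell_i(y)+t\,\widehat d_i(y)+t^2\,\widehat V_i(y)\\
&\le t\big(1+t(r_i+\delta)\big)\Phi_i(y)\ \le\ t(1+\delta)(1+tr_i)\,\Phi_i(y).
\end{aligned}
$$

The factors $1+tr_i$ cancel in $\mathbb EY$. By (9) and (4),

$$
\mathbb EY\le(1-3\delta)\frac{B}{(1+\delta)^2}. \tag{11}
$$

Markov's inequality shows that $Y\le B/(1+\delta)^2$ with probability at least $3\delta$. When this event and $\mathcal E$ both occur, (5) gives

$$
\sum_i\lambda_i^*\Delta_i(X)\le Y\le\frac{B}{(1+\delta)^2}\le\sum_i\lambda_i^*\Delta_i(y^*).
$$

The concave function $h$ lies below its tangent at $u_i(x^*)$, so

$$
\sum_ih(u_i(g+X))\le\sum_ih(u_i(x^*))+\sum_i\lambda_i^*\big(\Delta_i(X)-\Delta_i(y^*)\big)\le\epsilon .
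$$

By (10) and Lemma 1, $g+X$ is feasible with probability at least $2\delta$.

**(vi) Profit.** We have $K\theta\le c^\top g\le v^*$ and $c^\top p\le q+\theta\le v^*$. Hence

$$
\operatorname{Var}(c^\top X)\le\theta\,c^\top p\le(v^*)^2/K.
$$

By Chebyshev's inequality, $c^\top X\ge c^\top p-\delta v^*$ with probability at least $1-\delta$. Lemma 2 also gives $c^\top p\ge tq-\theta\ge t\,c^\top y^*-2\theta$. Finally, $(1-t)c^\top g\ge\delta K\theta\ge2\theta$. So with probability at least $1-\delta$,

$$
c^\top(g+X)\ge c^\top g+t\,c^\top y^*-2\theta-\delta v^*\ge(t-\delta)v^*\ge v^*/C .
$$

Combined with part (v), this shows that $g+X$ is a $C$-approximation with probability at least $\delta$. Some candidate is therefore a $C$-approximation. □

**Remark 1.** The constant comes from knapsacks that are full in the relaxation. Rounding at scale $t$ multiplies the diagonal part of their variance by $t$ and leaves slack $1-t$, which leads to $t=(1-t)^2$. The denominator in (7) ensures that correlations cause no further loss. Without it, the same argument leads to $t+t^2=(1-t)^2$ and to the factor 3.

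### 3.3 Variances proportional to means

Suppose that within each knapsack the weights are uncorrelated and share a variance-to-mean ratio, as Poisson weights do. Then $u_i$ is a convex function of the mean load, and the loss in Remark 1 can be avoided.

**Theorem 3.** *Fix $\epsilon\in(0,1)$, $\kappa>0$ and $C>1$. Suppose (A1) holds and $\Sigma_i=\omega_i\operatorname{Diag}(\mu_i)$ with $\omega_i\ge0$ for each $i$. Then a $C$-approximation of (1) can be computed in deterministic polynomial time.*

*Proof.* We modify the proof of Theorem 2. Choose a rational $t\in(1/C,1)$, and replace (4) by

$$
t-\delta\ge1/C,\qquad (1+\delta)^3\,t\le(1-3\delta)(1-\delta)^2. \tag{12}
$$

In particular, $t\le1-\delta$. Parts (i), (ii), (iv) and (vi) are unchanged.

For binary $y$ supported on $F$ we have $g^\top\Sigma_iy=0$ and $\widehat V_i(y)=(\omega_i/s_i)\widehat m_i(y)$. If also $\widehat m_i(y)<1$, then $\Delta_i(y)=\widehat m_i(y)\,\psi_i(\widehat m_i(y))$, where

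$$
\psi_i(m)=\frac{u_i(g)}{1-m}+\frac{u_i(g)+\omega_i/s_i}{(1-m)^2}.
$$

In part (iii), use $\Phi_i(y)=\widehat m_i(y)\,\psi_i(\widehat m_i(y))$. This function is convex, since the power series of $m\psi_i(m)$ has nonnegative coefficients. Add to (8) the constraints $\widehat m_i(y)\le1-\zeta$, where $1/\zeta$ is a common denominator of all $\mu_{ij}$. These hold at $y^*$ because $1-m_i(x^*)\ge\zeta$, and they give a Lipschitz constant of polynomial encoding length. As $\Phi_i(y^*)=\Delta_i(y^*)$, we again obtain (9).

In part (v), the event $\mathcal E$ and $t\le1-\delta$ give

$$
1-\widehat m_i(X)\ge(1-\delta)(1-\widehat m_i(y))>0.
$$

So on $\mathcal E$,

$$
\sum_i\lambda_i\Delta_i(X)\le Y:=(1-\delta)^{-2}\sum_i\lambda_i\,\psi_i(\widehat m_i(y))\,\widehat m_i(X).
$$

By (9), $\mathbb EY\le t(1+\delta)(1-\delta)^{-2}B$. Together with (12), this yields (11). The remainder of part (v) applies as written. □

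## 4 Hardness of approximation

We first show that the constant in Theorem 2 cannot be improved. We then examine the roles of (A1) and of the joint constraint.

### 4.1 A matching lower bound

In the instances below, a consistent labeling places almost all of the variance in knapsacks with zero mean load. When no good labeling exists, variance and mean load cannot be separated in this way.

**Theorem 4.** *Fix $\epsilon\in(0,1)$, $\kappa>0$ and $1\le C<C^*$. It is NP-hard to compute a $C$-approximation of (1), even if (A1) holds and all $\Sigma_i$ are diagonal and positive definite.*

*Proof.* Choose a rational $\delta>0$ with $C(t^*+2\delta)<1-\delta$. Take a Label Cover instance from Lemma 3 with $s=\delta^2$. By taking disjoint copies, we may assume $|\mathcal B|\ge\delta^{-2}$. The proof has three parts.

**(i) Construction.** There is one knapsack for each $a\in\mathcal A$ and one for each $(b,\beta)\in\mathcal B\times[R]$, so $I=|\mathcal A|+R|\mathcal B|$. Let

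$$
N=\big\lceil I\kappa^2|\mathcal A|/(\epsilon\delta^3)\big\rceil.
$$

The items are the triples $(a,\alpha,k)\in\mathcal A\times[R]\times[N]$. Define the following linear functions of $x$:

$$
y_{a\alpha}=\frac{1-\delta}{N}\sum_kx_{a\alpha k},\qquad
z_{b\beta}=\frac1D\sum_{a\sim b}\ \sum_{\alpha:\,\pi_{ab}(\alpha)=\beta}y_{a\alpha},\qquad
\tau_b=\sum_\beta z_{b\beta},\qquad \tau=\frac1{|\mathcal B|}\sum_b\tau_b .
$$

The objective is $c^\top x=\tau$. The mean vectors are determined by

$$
m_a(x)=\sum_\alpha y_{a\alpha},\qquad m_{b\beta}(x)=\tau_b-z_{b\beta}.
$$

The matrices $\Sigma_i$ are diagonal and are determined by

$$
d_a(x)=\frac{\kappa^2}{N^2}\sum_jx_j,\qquad d_{b\beta}(x)=\frac{\epsilon\,z_{b\beta}}{|\mathcal B|}+\frac{\kappa^2}{N^2}\sum_jx_j .
$$

For binary $x$ we have $V_i(x)=d_i(x)$. Every mean weight lies in $[0,1/N]$, and every variance is at least $\kappa^2/N^2$. Thus (A1) holds and $\Sigma_i\succ0$. The construction has polynomial size.

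**(ii) Satisfiable instances.** Suppose $\sigma$ satisfies all edges. Select the $N|\mathcal A|$ items $(a,\sigma(a),k)$. Then $z_{b\beta}=1-\delta$ for $\beta=\sigma(b)$, and $z_{b\beta}=0$ otherwise. The knapsacks $(b,\sigma(b))$ have mean load zero, and all others have mean load $1-\delta$. Therefore

$$
\sum_ih(u_i(x))\le\sum_iu_i(x)\le(1-\delta)\epsilon+\frac{I\kappa^2|\mathcal A|}{N\delta^2}\le\epsilon .
$$

By Lemma 1, $v^*\ge1-\delta$.

**(iii) Unsatisfiable instances.** Suppose no labeling satisfies more than a fraction $\delta^2$ of the edges, and let $x$ be feasible. We show that $\tau\le t^*+2\delta$. We may assume $\tau\ge\delta$.

By (3), $\sum_\alpha y_{a\alpha}<1$ for all $a$, and hence $\tau_b\le1$ for all $b$. Label each $a$ at random so that label $\alpha$ has probability at least $y_{a\alpha}$. Give each $b$ a label $\beta$ that maximizes $z_{b\beta}$. The expected fraction of satisfied edges is at least $|\mathcal B|^{-1}\sum_b\max_\beta z_{b\beta}$. It follows that

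$$
\frac1{|\mathcal B|}\sum_{b,\beta}z_{b\beta}^2\le\frac1{|\mathcal B|}\sum_b\max_\beta z_{b\beta}\le\delta^2 . \tag{13}
$$

The numbers $z_{b\beta}/(\tau|\mathcal B|)$ sum to one. Let $\bar m$ be the average of the mean loads $m_{b\beta}(x)$ under these weights. By the Cauchy–Schwarz inequality and (13),

$$
\bar m=\frac1{\tau|\mathcal B|}\sum_b\Big(\tau_b^2-\sum_\beta z_{b\beta}^2\Big)\ge\frac{\tau^2-\delta^2}{\tau}\ge\tau-\delta. \tag{14}
$$

Next, $h(u_i)=V_i/(V_i+(1-m_i)^2)$ is increasing in $V_i$. We have $V_{b\beta}(x)\ge\epsilon z_{b\beta}/|\mathcal B|$, and this lower bound is at most $\delta^2$. Hence

$$
h(u_{b\beta}(x))\ge\frac{\epsilon z_{b\beta}/|\mathcal B|}{\delta^2+(1-m_{b\beta}(x))^2}\ge\frac{\epsilon}{|\mathcal B|}\cdot\frac{z_{b\beta}}{(1+\delta-m_{b\beta}(x))^2}.
$$

Sum over $(b,\beta)$, use (3), and apply Jensen's inequality to the convex function $m\mapsto(1+\delta-m)^{-2}$ on $[0,1]$. This gives

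$$
1\ge\frac{\tau}{(1+\delta-\bar m)^2}.
$$

With (14), we obtain $\tau+\sqrt\tau\le1+2\delta$. Since $t^*+\sqrt{t^*}=1$, this implies $\tau\le t^*+2\delta$.

By the choice of $\delta$, a $C$-approximation distinguishes the cases in parts (ii) and (iii). □

### 4.2 Degenerate weights and individual constraints

**Proposition 1.** *Fix $\epsilon,\delta\in(0,1)$ and $\kappa>0$. Each of the following problems is NP-hard to approximate within $n^{1-\delta}$:*

*(i) problem (1) with positive definite diagonal $\Sigma_i$, without Assumption (A1);*

*(ii) the problem $\max\{c^\top x:x\in\{0,1\}^n\cap Z_O\}$, under the assumptions of Theorem 3.*

*Proof.* Maximum independent set on $n$ vertices is NP-hard to approximate within $n^{1-\delta}$ [18]. Given a graph, create an item of unit profit for each vertex and a knapsack for each edge $i=\{j,l\}$. In both cases below, the feasible solutions are exactly the independent sets.

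(i) Let $\mu_i=\frac23(e_j+e_l)$, and let $\Sigma_i$ be $\epsilon/(9n^3)$ times the identity. A set containing an edge has mean load $4/3$ in the corresponding knapsack. An independent set has $m_i(x)\le2/3$ and $u_i(x)\le\epsilon/n^2$ for all $i$, so it satisfies (3).

(ii) Let $\Sigma_i=\frac23\bar\epsilon\operatorname{Diag}(e_j+e_l)$ and $\mu_i=\rho(e_j+e_l)$, where $\rho\in(0,1/6]$ is rational and $\kappa^2\rho^2\le\frac23\bar\epsilon$. The assumptions of Theorem 3 hold. By Lemma 1 applied to each knapsack separately, $x\in Z_O$ if and only if $u_i(x)\le\bar\epsilon$ for all $i$. Selecting one endpoint of edge $i$ gives $u_i(x)\le\frac{24}{25}\bar\epsilon$, while selecting both gives $u_i(x)\ge\frac43\bar\epsilon$. □

**Remark 2.** The set $Z_O$ is convex by Theorem 4 of [14], whereas $Z_{\rm D}$ is nonconvex in general. For binary decisions, Theorem 3 and Proposition 1(ii) reverse the order of difficulty that this suggests. On the same class of data, the joint model has a PTAS, while the individual model has no constant-factor approximation unless P = NP.

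## 5 Conclusion

For a fixed risk level, nonnegative means and covariance entries, and coefficients of variation bounded away from zero, the binary knapsack model of [14] has approximation threshold $(3+\sqrt5)/2$ when the number of knapsacks is unrestricted.

Three questions remain open. First, Theorem 1 allows negative correlations but does not determine the best ratio in that case. Second, the instances in Theorem 4 contain weights with zero mean and positive variance, so the threshold may be smaller if the coefficients of variation are also bounded above. Third, it would be useful to attain the ratio of Theorem 2 with a running time whose exponent does not depend on $\epsilon$, $\kappa$ or $C$.
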